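# Two-Sided Optimal Stopping from Sample Paths: A Quasi-Polynomial Algorithm When the Optimal Policy Is Linear in a Fixed Number of Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct policy optimization can solve an optimal stopping problem from sample paths whenever the optimal policy is simple, however complicated the value function is. This guarantee rests on all errors having the same sign, which fails once two parties can stop or a decision can be reversed. We study two-sided stopping (Dynkin games) with bounded payoffs over $T$ periods. We assume only that the optimal stopping regions at every period are linear in $K$ given basis functions. For fixed $K$ and confidence level, we compute $\epsilon$-optimal linear policies in time $\exp(O(\log^3(T/\epsilon)))$ from independent trajectories. We need no conditional simulation, no model of the value function, and no Markov or margin condition. The result extends to two-regime switching, and to concave capacity control with proportional adjustment costs, when the optimal adjustment thresholds are linear. In contrast, backward policy optimization can amplify errors exponentially in this setting. With polynomially many regimes, a quasi-polynomial algorithm would break learning parity with noise, even for $K=1$.

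## 1. Introduction

In a two-sided stopping problem, two parties observe a stochastic system and either may end it. In finance, the holder of a game option may exercise it and the issuer may cancel it at a penalty. In operations, the same recursion gives the marginal value of a unit of capacity that can be bought at one price and sold at a lower one. It therefore also governs entry and exit decisions and reversible investment.

In high dimensions, such problems are usually treated by regression, as in the least squares Monte Carlo method of Longstaff and Schwartz (2001). The usual guarantees require basis functions that approximate the continuation value. For ordinary stopping, Guan and Mišić (2022) argue that the basis should instead describe the *policy*. They optimize linear policies on sample paths, one period at a time going backward, and ask whether the approach extends to other stochastic dynamic programs.

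For ordinary stopping, this approach has a strong justification. If the optimal policy belongs to the class, the errors made by exact backward optimization merely add up (Bayer et al. 2020). The reason is that a wrong decision can only lower the continuation value. With two parties, wrong decisions move the value in both directions, and each error can conceal a larger one at an earlier period. Optimizing all periods jointly avoids this difficulty, but enumeration takes time exponential in the horizon.

We are led to ask: *when errors can have either sign, is a simple optimal policy still enough to learn efficiently from sample paths?* We show that it is, in quasi-polynomial time. Our contributions are as follows.

1. **Algorithm.** Suppose that payoffs lie in $[0,1]$ and both optimal stopping rules are linear in $K$ basis functions at every period. We find $\epsilon$-optimal linear policies with probability $1-\delta$ in time $\exp(O(KL^3))$, where $L=\log(KT/(\epsilon\delta))$ (Theorem 1). The algorithm never searches jointly over more than $O(\log(T/\epsilon))$ stopping rules.
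2. **Reversible control.** The guarantee carries over to control of a scalar level with concave rewards and proportional adjustment costs, if a band policy with linear endpoints is optimal (Corollary 1). Two-regime switching is a special case.
3. **Limits.** Backward optimization can turn an exponentially small error into a constant loss (Proposition 2). For general control with polynomially many regimes, no quasi-polynomial guarantee is possible unless parities with noise can be learned in quasi-polynomial time (Theorem 2).

Section 2 reviews related work. Section 3 defines the problem and states the main result, and Section 4 presents the algorithm. Section 5 treats control problems, and Section 6 concludes. All proofs are in the electronic companion.

## 2. Literature Review

**Policy optimization for stopping.** Backward optimization of exercise rules appears in Andersen (2000), Becker et al. (2019) and Guan and Mišić (2022). The closest guarantee is Theorem 4.6 of Bayer et al. (2020), whose error bound for one-sided stopping is essentially linear in $T$. Chen and Goldberg (2018) dispense with basis functions by simulating conditionally on the past, which our model does not allow. Our repeated reduction of a residual is in the spirit of their expansion. Two-sided stopping goes back to Dynkin (1969), and game options to Kifer (2000). The decomposition into units behind Corollary 1 is known; see Guo and Tomecek (2008).

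**Learning when only the policy is realizable.** Krishnamurthy et al. (2025) show that backward policy search can be inefficient even if the class contains an optimal policy. In a model with exploratory resets, Li (2026) proves that the sample complexity is $\exp(\Theta(\sqrt T))$ when the number of actions and the pushforward concentrability are constant. With exogenous uncertainty, every policy can be evaluated on every trajectory, so the statistical problem resembles supervised learning (Madeka et al. 2022, Sinclair et al. 2023). The computational problem remains. We know of no earlier quasi-polynomial algorithm for two-sided stopping under our assumptions.

**Calibrated forecasting.** We choose forecasts by a fixed-point argument so that they pass a given family of tests. This device is due to Vovk et al. (2005) and Kakade and Foster (2008), and is related to multicalibration (Hébert-Johnson et al. 2018). Our contribution is the choice of forecasts and tests, and the proof that they suffice.

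## 3. Problem Definition

### 3.1. Two-sided stopping problem

Let $T\ge2$, and let $x(1),\dots,x(T+1)$ be any stochastic process, with natural filtration $(\mathcal F_t)$. We observe adapted payoffs $0\le g_t^-\le g_t^+\le1$ for $t\le T$, and a terminal payoff $g_{T+1}\in[0,1]$.

The holder (side $-$) maximizes the payoff and the issuer (side $+$) minimizes it. The game ends at the first period $t$ at which someone stops. The payoff is $g_t^-$ if the holder stops and $g_t^+$ if only the issuer does. It is $g_{T+1}$ if nobody ever stops. The value and the continuation value are
$$V_{T+1}=g_{T+1},\qquad C_t=\mathbb E[V_{t+1}\mid\mathcal F_t],\qquad V_t=\operatorname{clip}_t(C_t),$$
where $\operatorname{clip}_t(c)=\min\{g_t^+,\max\{g_t^-,c\}\}$.

The law of the process is unknown, and we can only draw independent complete trajectories. Running time counts real arithmetic operations, including exponentials, and evaluations of payoffs and basis functions.

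### 3.2. Linear policies

For each period $t$ and side $\sigma\in\{+,-\}$, we are given $\mathcal F_t$-measurable basis functions $\Phi_t^\sigma\in\mathbb R^K$ and an offset $\phi_t^\sigma$, which may be zero. A *linear rule* is
$$h_t^\sigma=\mathbb I\{\phi_t^\sigma+b\cdot\Phi_t^\sigma>0\},\qquad b\in\mathbb R^K,$$
where 1 means stop. A *linear policy* $h$ consists of $2T$ such rules.

**Assumption 1.** There is a linear policy $h^*$ such that, for all $t$ and $\sigma$, almost surely, $\sigma(C_t-g_t^\sigma)\ge0$ when $h_t^{*\sigma}=1$ and $\sigma(C_t-g_t^\sigma)\le0$ when $h_t^{*\sigma}=0$.

The assumption concerns signs only, and ties may have positive probability. We define the loss of a policy by
$$\lambda_t^\sigma=(h_t^{*\sigma}-h_t^\sigma)\,\sigma(C_t-g_t^\sigma)\ge0,\qquad \mathcal L(h)=\sum_{t,\sigma}\mathbb E\lambda_t^\sigma .$$

**Proposition 1.** *Against every stopping time of the opponent, the holder's rules in $h$ earn at least $\mathbb EV_1-\mathcal L(h)$ in expectation, and the issuer's rules pay at most $\mathbb EV_1+\mathcal L(h)$.*

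### 3.3. Main result

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$ and $L=\log(KT/(\epsilon\delta))$. Under Assumption 1, Algorithm 1 returns a linear policy $\hat h$ with $\mathcal L(\hat h)\le\epsilon$ with probability at least $1-\delta$. It uses $\exp(O(L^2))$ trajectories and $\exp(O(KL^3))$ time. The implied constants are absolute.*

Polynomial dependence on $K$ should not be expected. A single stopping decision already contains the problem of learning halfspaces with Massart noise. That problem has no polynomial-time algorithm if learning with errors is subexponentially hard (Diakonikolas et al. 2022).

## 4. Solution Methodology

### 4.1. Instability of backward optimization

The backward algorithm lets each side, for $t=T,\dots,1$, choose its best linear rule against the cash flow generated by the rules already chosen.

**Proposition 2.** *For each $T\ge4$ there is an instance with $K=1$ that satisfies Assumption 1 and has the following property. Certain rules for the last three periods agree with $h^*$ outside an event of probability at most $(3/4)^{T-3}$. Started from these rules, the backward algorithm with exact expectations returns a policy of loss at least $1/8$.*

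### 4.2. Forecasts and error bounds

Our algorithm forecasts the continuation value. It also forecasts a sequence of bounds on its own error, each derived from the previous bound on the opposite side. Set
$$R=\lceil\log_2(8T^2/\epsilon)\rceil,\qquad \gamma=\frac{\epsilon}{1000\,T^{R+1}},\qquad \eta=\frac{\gamma}{(5T)^{3R}} .$$

The forecast $z_t$ at period $t$ consists of a number $\hat C_t\in[0,1]$, and numbers $\hat A_t^{r,\sigma}\in[0,2]$ and $\hat N_t^{r,\sigma}\in[0,1]$ for each *level* $r\in\{1,\dots,R\}$ and side $\sigma$. Let $\mathcal Z$ be this box of dimension $4R+1$. Define
$$\hat V_t=\operatorname{clip}_t(\hat C_t),\qquad d_t^\sigma=\sigma(g_t^\sigma-\hat V_t),\qquad D_t^\sigma=\sigma(C_t-\hat C_t),$$
$$B_t^{0,\sigma}=1,\qquad B_t^{r,\sigma}=\tfrac12\hat A_t^{r,\sigma}+\hat N_t^{r,\sigma}\ \ (r\ge1),\qquad \alpha_t^{r,\sigma}=(B_t^{r,\sigma}-d_t^\sigma)_+\ \ (r\ge0).$$
The error $D_t^\sigma$ is unobserved, and $B_t^{r,\sigma}$ is meant to bound it. The *budget* $\alpha_t^{r,\sigma}$ is the corresponding allowance for $C_t$ to lie beyond the payoff $g_t^\sigma$.

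Fix $t$, $r\ge1$ and $\sigma$. We drop these indices and write $\alpha=\alpha_t^{r-1,-\sigma}$. With $\rho(u)=\min\{1,u_+/\gamma\}$, put
$$\chi=\rho(d-B-\alpha/2),\qquad p=\chi\,\rho\big(\sigma(\hat C-g^{-\sigma})\big),\qquad q=\frac{\alpha}{\alpha+\hat A+\gamma},$$
$$A=p(\alpha+\hat A),\qquad N=(1-\chi)d+(\chi-p)B+p\hat N. \tag{1}$$

These formulas interpolate between three cases.

- With weight $1-\chi$, we bound the error by the distance $d$ to the payoff of side $\sigma$.
- With weight $\chi-p$, the forecast says that the other side stops, and we keep the bound $B$.
- With weight $p$, the forecast says that nobody stops, and we add $\alpha/2$ to the bound.

The direct charge in the third case would be $\alpha$. Showing that half of it suffices is the core of the proof.

Let $Z=A/2+N=(1-\chi)d+\chi B+p\alpha/2$. Since $\chi>0$ implies $B+\alpha/2<d$, we have $Z\le d\le1$. Hence $A\in[0,2]$ and $N\in[0,1]$.

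The *targets* of the forecasts $\hat C_t$, $\hat A_t^{r,\sigma}$ and $\hat N_t^{r,\sigma}$ are $\hat V_{t+1}$, $A_{t+1}^{r,\sigma}$ and $N_{t+1}^{r,\sigma}$, respectively. At the horizon we set $\hat V_{T+1}=g_{T+1}$ and $A_{T+1}=N_{T+1}=0$.

### 4.3. Propagation of errors

Fix a policy $h$, a starting period $t$, a level $r\ge1$ and a side $\sigma$. Start from $(n_t,y_t,v_t)=(1,1,0)$. For $t<s\le T$, write $h_s=h_s^{-\sigma}$ and define
$$\begin{aligned}
n_s&=\chi_sn_{s-1},\\
y_s&=(\chi_s-p_s)n_{s-1}(1-h_s)+p_s(1-q_s)y_{s-1},\\
v_s&=p_s\big(v_{s-1}+q_sy_{s-1}(1-h_s)\big),\\
\kappa_{t,s}^{r,\sigma}&=p_sh_s\big((1-q_s)y_{s-1}+v_{s-1}\big).
\end{aligned}\tag{2}$$
By induction, these weights lie in $[0,1]$ and $y_s+v_s\le n_s$. For fixed forecasts, $n$, $y$, $v$ and $\kappa$ are polynomials in the outputs of the rules, of degrees at most 0, 1, 2 and 3.

To follow the opponent exactly, we would have to consult its rule in every period. Recursion (2) consults it once, at a random period with hazard $q$. The mass $y$ has not yet made this inspection, and the mass $v$ has made it and been told to continue. When the forecast says that the opponent stops, the inspection starts afresh.

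**Lemma 1.** *For $h=h^*$ and arbitrary forecasts, almost surely,*
$$D_t^\sigma-B_t^{r,\sigma}\le\sum_{s=t}^T(\xi_s+\gamma)+\sum_{s=t+1}^T\kappa_{t,s}^{r,\sigma}\big(D_s^{-\sigma}-B_s^{r-1,-\sigma}\big),\tag{3}$$
*where*
$$\begin{aligned}\xi_s={}&\sigma(y_s+v_s)\big[(C_s-V_{s+1})+(\hat V_{s+1}-\hat C_s)\big]\\&+(y_s/2+v_s)(A_{s+1}-\hat A_s)+n_s(N_{s+1}-\hat N_s).\end{aligned}$$

Thus level $r$ is justified by level $r-1$ on the other side, at a cost of three in degree. The total budget essentially halves at each level, so logarithmically many levels are enough.

### 4.4. Tests and algorithm

Draw a pilot sample of $\Omega_0$ trajectories, where $\Omega_0$ is a sufficiently large constant times $(T/\gamma)(K\log(T/\gamma)+\log(T/\delta))$. For each $t$ and $\sigma$, let the list $\mathcal H_t^\sigma$ contain one linear rule for each attainable labeling of this sample. A *sparse policy* uses listed rules at no more than $3R$ pairs $(t,\sigma)$, and outputs 0 at all other pairs.

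A *chain* consists of:

- a final level $r\in\{1,\dots,R\}$;
- periods $t_R<t_{R-1}<\dots<t_r\le T$;
- alternating sides $\sigma_R,\dots,\sigma_r$;
- a rule $f\in\mathcal H_{t_R}^+\cup\mathcal H_{t_R}^-$.

Its weight under a policy $h$ is
$$W=f\prod_{i=r+1}^R\kappa_{t_i,t_{i-1}}^{i,\sigma_i}.$$

A *test* attaches a weight to one coordinate of one period's forecast. Its *score* on a trajectory is the weight times (target minus forecast). Our family $\mathcal W$, counted with multiplicity, has two kinds of tests.

- Each coordinate of each $z_s$ has a test of weight 1.
- For each chain, sparse policy and $s\in\{t_r,\dots,T\}$, run (2) from $t_r$ at level $r$ and side $\sigma_r$. Test $\hat C_s$, $\hat A_s^{r,\sigma_r}$ and $\hat N_s^{r,\sigma_r}$ with weights $W(y_s+v_s)$, $W(y_s/2+v_s)$ and $Wn_s$, respectively.

We write $\langle\cdot\rangle$ for the average over the trajectories in Step 2 below.

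**Algorithm 1.**

1. Form the lists and the family $\mathcal W$.
2. Process $\Omega=\lceil32\eta^{-2}\ln(8|\mathcal W|/\delta)\rceil$ fresh trajectories in turn. Between trajectories, update an exponential-weights distribution over the tests and their negatives, using the scores as gains. Within a trajectory, for $s=1,\dots,T$:
   - For each coordinate $j$, let $F_{s,j}(z)$ be the probability-weighted sum of the signed weights of the period-$s$ tests of that coordinate, evaluated at $z_s=z$.
   - By grid search, find $z_s\in\mathcal Z$ with $\max_{z'\in\mathcal Z}F_s(z_s)\cdot(z'-z_s)\le\eta/(2T)$.
3. For each $t$ and $\sigma$, return a rule $\hat h_t^\sigma\in\mathcal H_t^\sigma$ that maximizes $\langle h_t^\sigma\,\sigma(\hat C_t-g_t^\sigma)\rangle$.

**Lemma 2.** *The algorithm can be carried out within the bounds of Theorem 1. For every sequence of trajectories, every test has average score in $[-\eta,\eta]$.*

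The forecast $\hat C_t$ need not be close to $C_t$. The proof of Theorem 1 shows that the two have nearly the same sample average over every listed stopping region, which is all that Step 3 needs.

## 5. Application to Control Problems

### 5.1. Reversible adjustment

A firm holds a level $i\in\{0,\dots,J\}$. In period $t$ it may add units at price $a_t$ or remove units for proceeds $s_t\le a_t$. At its new level $i'$, it collects $\sum_{j\le i'}f_t(j)$, where $f_t(1)\ge\dots\ge f_t(J)$. All these quantities are adapted, exogenous and at most 1 in absolute value. The terminal value is zero. For $J=1$ this is two-regime switching.

Given adapted basis functions $\Phi_t\in\mathbb R^K$, a *linear band policy* moves from level $i$ to holding the units
$$\{j\le i:\ j\le b_t^-\cdot\Phi_t\}\cup\{j\le J:\ j<b_t^+\cdot\Phi_t\}.$$

**Corollary 1.** *Suppose that a linear band policy with $b_t^+\cdot\Phi_t\le b_t^-\cdot\Phi_t$ is optimal from every period and level. Then an $\epsilon$-optimal linear band policy can be learned from trajectories, with probability $1-\delta$, in time $\exp(O(K\log^3(KTJ/(\epsilon\delta))))$.*

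### 5.2. Many regimes

Now consider a controlled state with $m$ values and two actions. The next state is a known function of the current state, the action and the exogenous path. A terminal reward in $[0,1]$ is a known function of the final state and that path.

In *learning parity with noise* (LPN) of dimension $k$, one must distinguish independent samples $(c,\ c\cdot u+e \bmod 2)$ from uniform ones. Here the secret $u$ and the vectors $c$ are uniform in $\{0,1\}^k$, and $e$ is Bernoulli$(1/8)$. The algorithm of Blum et al. (2003) takes time $2^{O(k/\log k)}$, and the problem is widely conjectured to need more than quasi-polynomial time.

**Theorem 2.** *For large $k$ there is a family of such control problems, with $T=k^2$ and $m=\operatorname{poly}(k)$, with the following properties.*

*(a) In each problem, a fixed action sequence is optimal from every period and state, and has expected reward at least $0.9$.*

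*(b) Suppose that, on every problem in the family, an algorithm uses trajectories and time $\tau\le2^k$ to output, with probability at least $2/3$, a policy that has expected reward at least $1/2$ and can be executed in time $\tau$. Then LPN of dimension $k$ has a distinguisher with advantage $1/(4k)$ and running time $\tau\operatorname{poly}(k)$.*

A fixed action sequence is a linear policy in the constant basis function alone. If LPN is hard, Theorem 1 therefore cannot follow from exogeneity and policy realizability by themselves.

## 6. Conclusion

For two-sided stopping and reversible adjustment, an optimal policy that is linear in a fixed number of basis functions suffices for learning from sample paths in quasi-polynomial time. This is a complexity result, and the algorithm as stated is not practical. We do not know whether polynomial time is possible. The cases of a fixed number $m\ge3$ of general regimes, and of multiple stopping with many exercise rights, also remain open.

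# Electronic Companion: Proofs

## EC.1. Proof of Proposition 1

Let the holder follow $h$. If the holder continues at period $t$, then $\lambda_t^-=(g_t^--C_t)_+$, so $C_t\ge V_t-\lambda_t^-$. If the holder stops, then $\lambda_t^-=(C_t-g_t^-)_+$, so $g_t^-\ge V_t-\lambda_t^-$. If only the issuer stops, the payoff is $g_t^+\ge V_t$.

Telescoping until the end of the game shows that the expected payoff is at least $\mathbb EV_1-\sum_t\mathbb E\lambda_t^-$. The argument for the issuer is symmetric, since a simultaneous stop pays $g_t^-\le V_t$. ∎

## EC.2. Proof of Proposition 2

A type $j\ge1$ is observed at the start and has probability $m_j=\frac14(\frac34)^{j-1}$. Let $w_j=1$ for odd $j$ and $w_j=0$ for even $j$. Type $j$ is *eligible* at period $t$ if $t\le j\le T$ and either $j=t$ or $j-t$ is odd. The only basis function is the indicator of eligibility, and the offsets are zero.

The *mover* is the holder at odd periods and the issuer at even periods. The mover's payoff on an eligible type is $w_j$. In all other cases $g_t^-=0$ and $g_t^+=1$. The terminal payoff is $1/2$.

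Backward induction gives $V_t=w_j$ for $t\le j\le T$, and $V_t=1/2$ otherwise. Assumption 1 holds with the mover stopping on eligible types and the other side continuing.

Take "never stop" in the last three periods. This differs from $h^*$ only on types $j\ge T-2$, which have total probability $(3/4)^{T-3}$. Suppose that nobody stops after period $t\le T-3$. The mover's apparent gain from stopping on eligible types is then at most
$$\tfrac12(m_t-m_{t+1}-m_{t+3})=\tfrac12m_t\big(1-\tfrac34-\tfrac{27}{64}\big)<0.$$
The other side's apparent gain is also negative. By induction nobody ever stops, so $\mathbb E\lambda_1^-\ge m_1/2=1/8$. ∎

## EC.3. Proof of Lemma 1

The reflection $c\mapsto1-c$ exchanges the two sides, so we may take $\sigma=+$. Put $e_s=V_s-\hat V_s$ and $D_s=D_s^+$. Define
$$\begin{aligned}
G_s&=(y_s+v_s)D_s-(y_s/2+v_s)\hat A_s-n_s\hat N_s,\\
H_s&=(y_{s-1}+v_{s-1})e_s-(y_{s-1}/2+v_{s-1})A_s-n_{s-1}N_s .
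\end{aligned}$$
Then $G_t=D_t-B_t$, $G_s=H_{s+1}+\xi_s$ and $H_{T+1}=0$. It therefore suffices to prove, for $t<s\le T$, that
$$H_s-G_s\le\kappa_{t,s}^{r,+}\big(D_s^--B_s^{r-1,-}\big)+\gamma. \tag{EC.1}$$

Drop the index $s$. Write $(n,y,v)$ for the weights at $s-1$ and $h=h_s^{*-}$. Let $\tilde y=(1-q)y$ and $\tilde v=v+qy(1-h)$. By (1) and (2),
$$H-G=(1-\chi)I_1+(\chi-p)I_2+pI_3,$$
where
$$\begin{aligned}
I_1&=(y+v)e-nd,\\
I_2&=(y+v)e-n(1-h)D-nh\hat A/2,\\
I_3&=(y+v)e-(\tilde y+\tilde v)D+(\tilde y/2+\tilde v)\hat A-(y/2+v)(\alpha+\hat A).
\end{aligned}$$
We bound each term whenever its coefficient is positive.

*Step 1: $I_1\le0$.* This follows from $e\le g^+-\hat V=d$, $d\ge0$ and $y+v\le n$.

*Step 2: $I_2\le\gamma$.* If $\chi>p$, then $\hat C-g^-<\gamma$. By Assumption 1,
$$e\le V-g^-\le(C-g^-)_+=(1-h)(C-g^-).$$
The right-hand side is nonnegative, so we may raise its weight from $y+v$ to $n$. This gives
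$$(y+v)e\le n(1-h)(C-g^-)\le n(1-h)D+\gamma .$$

*Step 3: $I_3$.* If $p>0$, then $\hat C>g^-$ and $d>0$, so $\hat V=\hat C$. We first claim that
$$(y+v)e\le(\tilde y+\tilde v)\big(D+h(g^--C)\big). \tag{EC.2}$$
If $h=0$, then $V\le C$ and $\tilde y+\tilde v=y+v$, which gives the claim. If $h=1$, then $V=g^-$, so $e=D+g^--C=g^--\hat C<0$. The claim then follows from $\tilde y+\tilde v\le y+v$.

We next claim that
$$(\tilde y/2+\tilde v)\hat A+h\alpha(\tilde y+\tilde v)\le(y/2+v)(\alpha+\hat A)+\gamma. \tag{EC.3}$$
On the left, the coefficient of $v$ is $\hat A+h\alpha\le\hat A+\alpha$. If $h=0$, the coefficient of $y$ is $(1+q)\hat A/2\le(\alpha+\hat A)/2$. If $h=1$, put $a=\hat A+\gamma$. The coefficient of $y$ is then
$$(1-q)(\alpha+\hat A/2)\le\frac{a(\alpha+a/2)}{\alpha+a}\le\frac{\alpha+a}{2}.$$
This proves (EC.3).

Together, (EC.2) and (EC.3) give $I_3\le h(\tilde y+\tilde v)(g^--C-\alpha)+\gamma$. Since $\hat V=\hat C$, we have $g^--C=D^--d^-$. We also have $\alpha\ge B^{r-1,-}-d^-$. Hence
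$$I_3\le h(\tilde y+\tilde v)(D^--B^{r-1,-})+\gamma .$$
Finally, $ph(\tilde y+\tilde v)=\kappa$, so (EC.1) follows. ∎

## EC.4. Proof of Lemma 2

*Step 1: existence of the forecasts.* The weight of a period-$s$ test depends only on the trajectory and the forecasts through period $s$. It depends on $z_s$ through at most one update of (2). The quantities $\chi$, $p$ and $q$ are $O(1/\gamma)$-Lipschitz in $z_s$ for the maximum norm. Hence $F_s$ is $O(1/\gamma)$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\|F_s\|_1\le1$.

By Brouwer's theorem, the map that sends $z$ to the Euclidean projection of $z+F_s(z)$ onto $\mathcal Z$ has a fixed point. At this point, $\max_{z'}F_s(z)\cdot(z'-z)\le0$. This maximum is $O(1/\gamma)$-Lipschitz in $z$. A grid whose mesh is a small constant times $\gamma\eta/T$ therefore contains an acceptable $z_s$. We take the first such point in a fixed order.

*Step 2: scores.* All targets lie in $\mathcal Z$, so the score of the mixture on each trajectory is at most $\eta/2$. Individual scores lie in $[-2,2]$. With $2|\mathcal W|$ experts and gains in an interval of length 4, exponential weights has average regret at most $4\sqrt{\ln(2|\mathcal W|)/(2\Omega)}$ on every sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). This is at most $\eta/2$. Each test and its negative therefore have average score at most $\eta$.

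*Step 3: complexity.* We have $R=O(L)$, and $\log(1/\gamma)$, $\log(1/\eta)$ and $\log\Omega_0$ are all $O(L^2)$. Linear rules with a fixed offset have VC dimension at most $K$. By Sauer's lemma, each list has at most $M=(\Omega_0+1)^K$ members. It can be computed in $\Omega_0^{O(K)}$ operations by enumerating the faces of a hyperplane arrangement in $\mathbb R^K$.

There are at most $4M(T+1)^R$ chains and $(2TM+1)^{3R}$ sparse policies. Thus $\log|\mathcal W|=O(KL^3)$ and $\Omega=\exp(O(L^2))$. The grid has $(T/(\gamma\eta))^{O(R)}=\exp(O(L^3))$ points. The running time is polynomial in these quantities. ∎

## EC.5. Proof of Theorem 1

*Step 1: good events.* We use the following result of Blumer et al. (1989). In a class of VC dimension $K$, with probability $1-\delta'$, every rule that agrees with a fixed target on $O(\theta^{-1}(K\log\theta^{-1}+\log(1/\delta')))$ samples disagrees with it with probability at most $\theta$.

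Apply it with $\theta=\gamma/(2T)$ and $\delta'=\delta/(4T)$. With probability at least $1-\delta/2$, the lists contain a policy $h^\circ$ all of whose $2T$ outputs equal those of $h^*$, outside an event of probability at most $\gamma$. Fix such a pilot sample, and consider the following events.

- (i) The outputs of $h^\circ$ and $h^*$ differ on at most a fraction $2\gamma$ of the $\Omega$ trajectories.
- (ii) For every listed rule $h_t^\sigma$, the average $\langle h_t^\sigma(C_t-g_t^\sigma)\rangle$ is within $\gamma$ of its expectation.
- (iii) For every chain and every $s\ge t_r$, the weights under $h^*$ satisfy $|\langle W(y_s+v_s)(C_s-V_{s+1})\rangle|\le\gamma$.

Given the earlier trajectories, the weight in (iii) is $\mathcal F_s$-measurable. The summands are therefore martingale differences bounded by 1. There are at most $|\mathcal W|$ conditions in all. By the Azuma–Hoeffding inequality, each fails with probability at most $2e^{-\Omega\gamma^2/2}$. They all hold with probability at least $1-\delta/2$, and we assume from now on that they do.

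*Step 2: from sparse policies to $h^*$.* Fix a chain and one of its test weights. On each trajectory, this weight is a multilinear polynomial $P$ of degree at most $3R$ in the $2T$ binary outputs of the policy. Let $h_{S'}$ keep the outputs in $S'$ and set the others to zero. Möbius inversion gives
$$P(h^\circ)=\sum_{|S|\le3R}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P(h^\circ_{S'}).$$
There are at most $(5T)^{3R}$ terms, and each $h^\circ_{S'}$ is a sparse policy. By Lemma 2, the average score under $h^\circ$ has absolute value at most $(5T)^{3R}\eta=\gamma$. Changing the policy changes a score by at most 2. By (i), the average score under $h^*$ therefore has absolute value at most $5\gamma$.

The term $W\xi_s$ consists of three such scores, up to sign, and the term in (iii). Hence
$$\langle W\xi_s\rangle\le16\gamma. \tag{EC.4}$$

*Step 3: the bounds are valid.* Let $E_r$ be the maximum of zero and of $\langle W(D_{t_r}^{\sigma_r}-B_{t_r}^{r,\sigma_r})\rangle$ over all chains with final level $r$, with weights under $h^*$. Set $E_0=0$.

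Multiply (3) by $W$ and average. For $r\ge2$, each $W\kappa$ is the weight of a chain with final level $r-1$. For $r=1$, the last sum in (3) is nonpositive, because $D\le1=B^0$. By (EC.4), $E_r\le17T\gamma+TE_{r-1}$. Since $T\ge2$,
$$E_R\le34T^R\gamma. \tag{EC.5}$$

*Step 4: the bounds are small.* For every $s$, $r\ge1$ and $\sigma$,
$$\alpha_s^{r,\sigma}+Z_s^{r,\sigma}\le\tfrac12\alpha_s^{r-1,-\sigma}+B_s^{r,\sigma}+\gamma. \tag{EC.6}$$
To see this, use the abbreviations of (1). If $\chi=0$, the left side is $\max\{B,d\}\le B+\alpha/2$. If $\chi>0$, then $\alpha_s^{r,\sigma}=0$ and
$$Z\le B+\alpha/2+(1-\chi)(d-B-\alpha/2)\le B+\alpha/2+\gamma.$$

The tests of weight 1 give $\langle B_s^{r,\sigma}\rangle\le\langle Z_{s+1}^{r,\sigma}\rangle+2\gamma$. Let $\Lambda_r=\max_\sigma\sum_s\langle\alpha_s^{r,\sigma}\rangle$. When we average (EC.6) and sum over $s$, the $Z$ terms telescope. This gives $\Lambda_r\le\Lambda_{r-1}/2+3T\gamma$. Since $\Lambda_0\le T$, we obtain $\Lambda_r\le T2^{-r}+6T\gamma$.

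Summing instead over $s>t$ gives
$$\langle B_t^{R,\sigma}\rangle\le\Lambda_{R-1}/2+3T\gamma\le T2^{-R}+6T\gamma. \tag{EC.7}$$

*Step 5: conclusion.* A chain with final level $R$ has weight $f$, and it may have either side. By (EC.5) and (EC.7), every $f\in\mathcal H_t^+\cup\mathcal H_t^-$ satisfies
$$|\langle f(C_t-\hat C_t)\rangle|\le T2^{-R}+40T^R\gamma\le\frac{\epsilon}{8T}+\frac{\epsilon}{25T}\le\frac{\epsilon}{6T}.$$

Now fix $t$ and $\sigma$. Replacing $h^*$ by $h^\circ$ in $\mathbb E\lambda_t^\sigma$ costs at most $\gamma$. Passing to sample averages costs at most $2\gamma$ by (ii). Replacing $C_t$ by $\hat C_t$ costs at most $\epsilon/(3T)$. Thus
$$\mathbb E\lambda_t^\sigma\le\big\langle(h_t^{\circ\sigma}-\hat h_t^\sigma)\,\sigma(\hat C_t-g_t^\sigma)\big\rangle+3\gamma+\frac{\epsilon}{3T}\le\frac{\epsilon}{2T},$$
because the first term is nonpositive by the choice of $\hat h$. Summing over the $2T$ rules gives $\mathcal L(\hat h)\le\epsilon$. Lemma 2 gives the resource bounds. ∎

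## EC.6. Proof of Corollary 1

Let $U_t(i)$ be the optimal value from level $i$. Put $M_t(j)=U_t(j)-U_t(j-1)$ and $Q_t(j)=f_t(j)+\mathbb E[M_{t+1}(j)\mid\mathcal F_t]$. Suppose inductively that $M_{t+1}$, and hence $Q_t$, is nonincreasing in $j$.

Up to a term that does not depend on the level, the value of a decision is a sum over units. A held unit contributes $Q_t(j)$ if kept and $s_t$ if removed. An absent unit contributes $Q_t(j)-a_t$ if added and zero otherwise. Because $s_t\le a_t$, maximizing unit by unit selects an initial segment, which is feasible. Consequently
$$M_t(j)=\max\{Q_t(j),s_t\}-(Q_t(j)-a_t)_+=\min\{a_t,\max\{s_t,Q_t(j)\}\},$$
which completes the induction.

Append to the initial state an independent uniform $j\in\{1,\dots,J\}$, and let $P_t=\sum_{u\le t}f_u(j)$. Consider the game with
$$g_t^-=P_{t-1}+s_t,\qquad g_t^+=P_{t-1}+a_t,\qquad g_{T+1}=P_T.$$
It has $C_t=P_{t-1}+Q_t(j)$. Its payoffs lie in $[-T,T]$, and we rescale them to $[0,1]$.

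Optimality of the band policy from levels 0 and $J$ gives Assumption 1, with issuer rule $\mathbb I\{b_t^+\cdot\Phi_t-j>0\}$ and holder rule $\mathbb I\{j-b_t^-\cdot\Phi_t>0\}$. These are linear rules with offsets $-j$ and $j$.

Consider the band policy given by the learned rules, at any level. Each mistaken decision about a unit is of one of three kinds.

- A wrong decision about an absent unit is an error of the issuer rule and costs $|Q_t(j)-a_t|$.
- A wrong decision about a held unit, when the holder rule is wrong, costs $|Q_t(j)-s_t|$.
- Otherwise, the unit was kept because the issuer rule wrongly demanded it. This costs $s_t-Q_t(j)\le a_t-Q_t(j)$.

Summing these one-period regrets bounds the total regret by $2TJ\,\mathcal L(\hat h)$. Apply Theorem 1 with accuracy $\epsilon/(2TJ)$. ∎

## EC.7. Proof of Theorem 2

The notation in this proof is local.

*Construction.* Let $k\ge100$, $w=\lceil8\ln(100k)\rceil$ and $p=1/(10k)$. The controlled state is $i\in\mathbb F_2^w$, initially 0. The instance is indexed by a secret $u\in\{0,1\}^T$.

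Divide the horizon into $k$ blocks of $k$ periods. The first block is active. In an active period $t$, after the action $a\in\{0,1\}$ is chosen, one of two exogenous events is revealed.

- With probability $p$ there is a *reset*. The state becomes $a\mathbf 1$, the rest of the block is inactive, and the next block, if any, is active.
- Otherwise, a uniform $c_t\in\mathbb F_2^w$ is revealed and the state becomes $i+ac_t$.

If a block ends without a reset, all later periods are inactive. Actions have no effect in inactive periods.

Let $i^*$ be the final state under the action sequence $u$. At the end, $y=i^*+e$ is revealed, where $e$ has independent Bernoulli$(1/8)$ coordinates. The reward is 1 if the final state is within Hamming distance $w/4$ of $y$, and 0 otherwise.

By Hoeffding's inequality, $\mathbb P(|e|>w/4)\le e^{-w/32}\le0.1$. A final state whose offset from $y$ is uniform earns at most $e^{-w/8}\le1/(100k)$ in expectation.

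*Proof of part (a).* The sequence $u$ earns at least 0.9. It suffices to rule out a profitable one-period deviation from $u$, at an active period $t$ and an arbitrary state.

Suppose that a reset occurs at $t$. Following $u$ then earns at least 0.9. Deviating earns a reward only if a later reset occurs, which has probability at most $kp=0.1$, or if $|e|\ge3w/4$. It therefore earns at most 0.2.

Suppose that no reset occurs at $t$. If one occurs later in the block, the two actions give the same reward. If none does, deviating leaves a uniform offset and earns at most $1/(100k)$.

The advantage of following $u$ is thus at least $0.7p-1/(100k)>0$.

*Proof of part (b).* Draw $u$ uniformly. Run the algorithm, execute its policy on a fresh trajectory, and accept if the reward is 1. Reject if a time bound is exceeded. On real trajectories, this accepts with probability at least $1/3$.

For $0\le j\le k$, define hybrid $j$ as follows. Set $y=i^*+e$ on trajectories whose first reset-free block has index at most $j$, and draw $y$ uniformly on all others.

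Hybrid $k$ differs from the real law only when all blocks are reset, which has probability at most $10^{-k}$ per trajectory. At most $2^k+1$ trajectories are used, so the acceptance probability in hybrid $k$ is at least $1/3-o(1)$. In hybrid 0 it is at most $1/(100k)$. For a uniform $j\in\{1,\dots,k\}$, the expected difference between hybrids $j$ and $j-1$ is therefore at least $1/(4k)$.

Given LPN challenge samples, choose $j$ uniformly and draw the secrets of all blocks before $j$. On a trajectory whose first reset-free block is $j$, the state $i^*$ is a known vector plus $\sum_tu_tc_t$, where the sum is over block $j$. Use $w$ challenge samples to supply the vectors $c_t$ of that block and the noisy value of this sum.

No other part of hybrids $j$ and $j-1$ depends on the secrets of blocks $j,\dots,k$, so the rest can be simulated directly. Genuine LPN samples produce hybrid $j$, and uniform samples produce hybrid $j-1$. This is the required distinguisher. ∎
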